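# Polynomial-size stochastic feature mappings for agnostic learning of halfspaces under any known hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract** Generative score spaces turn the hidden variables of a probabilistic model into features for a linear classifier. We ask which decision rules such features can capture, and at what dimension. Given any hidden Markov model of length $n$ with $k$ state–symbol pairs, we construct, without labels, a stochastic feature mapping of dimension $(nk)^{O(1/\epsilon^3)}$ whose linear span approximates every halfspace over the observed sequence to mean absolute error $\epsilon$. We assume no mixing, no stationarity, no lower bound on the probabilities and no bound on the weights. Consequently, if the inputs follow the given model and the labels are arbitrary, one can come within $\epsilon$ of the best halfspace using $(nk)^{O(1/\epsilon^3)}$ examples and real-arithmetic operations. For fixed $\epsilon$ this is polynomial in both the length and the number of states. With a larger exponent, the result extends to intersections of halfspaces and to constant-depth circuits. In contrast, for some model with $O(\log n)$ states, the Fisher score and its analogues up to order $(\log_2 n)/16$ are almost orthogonal to a halfspace.

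**Keywords** Stochastic feature mapping · Hidden Markov model · Agnostic learning · Hybrid generative-discriminative classification

## 1 Introduction

Hybrid classifiers use a generative model to describe the inputs and a linear rule to predict the labels. The two parts are joined by a feature mapping, such as the Fisher score (Jaakkola and Haussler 1999) or the free energy score (Perina et al. 2012). Li et al. (2015) proposed a *stochastic* mapping, which is evaluated on hidden variables drawn from the posterior. They reported accurate classification of protein sequences with a small hidden Markov model (HMM).

These methods rest on the expectation that a good model of the inputs yields a small set of features on which classification is easy. A generalization bound does not establish this. It says neither that the features express a good rule nor that such a rule can be found efficiently.

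Agnostic learning gives a precise test. The labels are arbitrary, and the learner must nearly match the best rule in a class. For halfspaces, polynomial-time algorithms at fixed accuracy are known only under restrictions on the inputs, such as independence, symmetry or high temperature. An HMM need not satisfy any of these. It can retain information over many time scales, and those scales can be random.

We prove that the expectation holds for every HMM. Our contributions are as follows.

1. We construct a resampling dynamics for an arbitrary Markov chain whose generator has at most $2e^{10K}$ eigenvalues in $[0,K]$, whatever the length and the number of states (Theorem 1).
2. We show that every halfspace is concentrated on eigenvalues of order $\log(nk)$ (Theorem 2).
3. We compute from the model a mapping of dimension $(nk)^{O(1/\epsilon^3)}$ that approximates all halfspaces, and obtain an agnostic learner with the same bound on its cost (Theorems 3 and 4).
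4. We show that score spaces of fixed order have no such approximation property (Theorem 5).

The main difficulty is the number of states. A chain splits into independent halves once its middle state is known. Repeating this split costs a factor $k$ at each of $\log n$ levels, which leads to dimension $k^{\log n}$. Our dynamics instead pays at each split only for the information that travels far from it.

The learner must be given the model, or a sufficiently accurate approximation of it. Running times count real-arithmetic operations, with symmetric eigendecomposition and linear programming treated as polynomial-time primitives.

Section 2 reviews earlier work. Section 3 constructs the mapping, Sect. 4 gives its guarantees, and Sect. 5 presents the learning algorithm. Section 6 compares it with score spaces of fixed order, and Sect. 7 concludes. Proofs are in the Appendix, and Table 1 lists the notation. The letter $C$ denotes absolute constants.

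**Table 1** Notation

| Object | Description | Object | Description |
|---|---|---|---|
| $\mathbf x,\ y$ | Input, label | $\mathbf h$ | Hidden path |
| $J_u$ | Interval of node $u$ | $e_u$ | States at the ends of $J_u$ |
| $\sigma=(u,\lambda)$ | Resampling move | $I_\sigma$ | Resampled interval |
| $\mathcal L$ | Generator | $\phi$ | Feature mapping |

## 2 Related works

### 2.1 Generative score spaces

The Fisher score differentiates the log likelihood in the model parameters (Jaakkola and Haussler 1999), and Smith and Gales (2002) consider higher derivatives. Perina et al. (2012) use terms of the free energy. Li et al. (2015) evaluate sufficient statistics on posterior samples and tune the model through a PAC-Bayes objective. We keep their posterior sampling and linear classifier, but use different statistics and do not tune the model.

### 2.2 Agnostic learning beyond product distributions

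Building on Linial et al. (1993), Kalai et al. (2008) showed that $L_1$ approximation by a linear space gives agnostic learning. For uniform bits, halfspaces can be learned in time $n^{\tilde O(1/\epsilon^2)}$ (Diakonikolas et al. 2010). Polynomial time at fixed accuracy extends to product distributions and mixtures of a constant number of them (Blais et al. 2010), and to permutation-invariant distributions (Wimmer 2010). Chandrasekaran et al. (2026) obtain it for a wide range of high-temperature Ising models. They and Feng et al. (2026) also learn constant-depth circuits at high temperature.

The high-temperature results need no description of the model, but their hypotheses exclude general HMMs. In fact, polynomials in the observed variables cannot suffice for HMMs. Disjunctions need degree $\Omega(\sqrt n)$ under some permutation-invariant distribution on bits (Feldman and Kothari 2015), and every such distribution is an HMM with $O(n)$ states. We know of no earlier bound for halfspaces under general HMMs that is polynomial in $n$ and $k$, even with the model given.

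### 2.3 Sources of the techniques

Kanade and Mossel (2015) proposed eigenfunctions of a sampler as features, under assumptions on its spectrum and on a starting basis. We design a sampler for which the required properties can be proved. Its stopping rule is inspired by greedy rejection sampling (Harsha et al. 2010). The recursive truncation follows numerical renormalization (Wilson 1975); Arad et al. (2017) give rigorous algorithms of that kind for quantum chains. The reduction from independent blocks to uniform bits is that of Blais et al. (2010).

## 3 Stochastic feature mapping from interval resampling

The *problem* of this section is to choose a small space of functions of the hidden path. Our *method* is to keep the functions that change slowly when suitable intervals are resampled.

### 3.1 Formulation

Let $\mathbf h=(h_1,\dots,h_n)$ be a Markov chain on $\{1,\dots,k\}$ with arbitrary position-dependent transitions, where $n,k\ge2$. Each observation $x_i$ is a function of $h_i$. An ordinary HMM takes this form when $h_i$ is the pair of hidden state and emitted symbol. Inner products are taken in $L_2$ of the law of $\mathbf h$, and configurations of probability zero are ignored.

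By appending constant states, assume that $n=2^L-1$ and that $h_0$ and $h_{n+1}$ are constant. If $u$ is an odd multiple of $2^j$, put
$$u^\pm=u\pm2^j,\qquad J_u=\{i:u^-<i<u^+\},\qquad e_u=(h_{u^-},h_{u^+}).$$
We call $u^\pm$ the *ends* of $J_u$. The positions form a binary tree in which the descendants of $u$ are the other elements of $J_u$. The children of $u$ are written $\ell$ and $r$.

Given all states outside $J_u$, the law of the states inside depends only on $e_u$. Let $\mathcal H_u^e$ be its $L_2$ space when $e_u=e=(e^-,e^+)$. Conditioning on $h_u=s$ gives
$$\mathcal H_u^e=\bigoplus_s\mathcal H_\ell^{(e^-,s)}\otimes\mathcal H_r^{(s,e^+)}.\tag{1}$$
An operator is *local to $J_u$* if it acts by an operator on $\mathcal H_u^{e_u}$ with the outside states frozen. It then commutes with multiplication by functions of the outside states, and with operators local to a disjoint $J_v$.

### 3.2 Resampling moves

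Fix $u$, the value of $e_u$, and an integer $0\le\lambda\le\lambda_*:=\lceil\ln k\rceil$. Let $\pi$ be the law of $h_u$ given $e_u$.

The *right scan* reads $h_{u+1},h_{u+2},\dots$ and stops at $u^+$ at the latest. With probability $e^{-\lambda}$ it is *long*, and reads all the way to $u^+$. Otherwise it follows a rule defined inductively in $i<u^+$.

For a state $t$, let $\gamma(s)$ be the probability that the scan reaches $i$ with $h_i=t$, given that $h_u=s$ and the scan is not long. Let $c$ be the least nonnegative number with $\pi(\gamma>c)\le e^{-\lambda}$, and put
$$G(i,t)=\{s:\gamma(s)>c\}.$$
On reading $h_i=t$, the scan stops with probability $\min\{1,c/\gamma(h_u)\}$.

Suppose that the right scan stops at $b$. The *left scan* is defined symmetrically, with $\pi$ replaced by the law of $h_u$ given $(e_u,b,h_b)$. Suppose that it stops at $a$. The *move* $\sigma=(u,\lambda)$ outputs
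$$Z_\sigma=(a,h_a,b,h_b),\qquad I_\sigma=\{i:a<i<b\}.$$
It then redraws the states in $I_\sigma$ from their law given $Z_\sigma$ and all states outside $I_\sigma$.

**Lemma 1** *For every move and every state $s$,*
$$P\big(h_u=s\mid Z_\sigma,\ \mathbf h\text{ outside }I_\sigma\big)\le e^{2\lambda}P(h_u=s\mid e_u).$$

Define
$$\nabla_\sigma g=g-\mathrm E[g\mid Z_\sigma,\ \mathbf h\text{ outside }I_\sigma].$$
This is an orthogonal projection on functions of $(\mathbf h,Z_\sigma)$. The Markov operator $P_\sigma$ of the move is local to $J_u$ and satisfies $0\le P_\sigma\le1$. Moreover, $\langle g,(1-P_\sigma)g\rangle=\|\nabla_\sigma g\|^2$. Set
$$H_u=\sum_{\lambda=0}^{\lambda_*}(1-P_{u,\lambda}),\qquad \mathcal L_u=\sum_{v\in J_u}H_v,\qquad \mathcal L=\mathcal L_{\rm root}.\tag{2}$$

### 3.3 An illustrative example

If the states are independent, a scan that is not long stops at once. The generator then resamples single positions at a rate of order $\ln k$.

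If all positions carry the same uniform symbol, the moves at the root with $\lambda\le\ln k$ resample the entire chain. At every other node the state is determined by the ends, so scans that are not long again stop at once.

In both cases a typical position is covered by $O(\ln n+\ln k)$ moves, although about $\log_2 n\cdot\ln k$ moves could have covered it. Lemma 2 shows that this saving holds for every chain.

### 3.4 The feature mapping

A *nested system* is a family of orthogonal projections $\Pi_u$, each local to $J_u$, such that
$$\Pi_u\le\Pi_{<u}:=\Pi_\ell\Pi_r .$$
At a leaf, $\Pi_{<u}=1$. All the projections commute. We write $\xi_u=\Pi_{<u}-\Pi_u$ for the part discarded at $u$.

Given a threshold $K\ge0$, build such a system from the leaves upward. For each $u$ and $e$, compress $\mathcal L_u$ to the range of $\Pi_{<u}$ in $\mathcal H_u^e$. Let $\Pi_u$ project onto the eigenvectors of this compression with eigenvalue at most $K$. The eigenvectors retained at the root form the mapping
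$$\phi(\mathbf h)=(\phi_1(\mathbf h),\dots,\phi_N(\mathbf h)).\tag{3}$$

## 4 Stochastic classifier and approximation bound

The *problem* is now to show that $N$ is small and that little of a halfspace is discarded. Our *method* is to express both statements through the spectrum of $\mathcal L$.

### 4.1 Linear stochastic classifier over the feature mapping

The classifier draws $\mathbf h\sim P(\mathbf h\mid\mathbf x)$ and predicts
$$\mathrm{sign}[\mathbf w\cdot\phi(\mathbf h)-\tau].\tag{4}$$
Its risk includes the randomness of this draw.

Let $f$ be a $\{\pm1\}$-valued function of $\mathbf x$. A *cube substitution* of $f$ is a function $F(z)=f(\mathbf x(z))$ on some cube $\{\pm1\}^d$, where each $x_i(z)$ depends on at most one coordinate of $z$. For $\Gamma\ge1$, call $f$ *$\Gamma$-stable* if every cube substitution satisfies
$$P\big(F(z)\ne F(z')\big)\le\sqrt{\Gamma\delta}\qquad(0\le\delta\le1).$$
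Here $z$ is uniform, and $z'$ is obtained by flipping each bit independently with probability $\delta$.

The following classes are closed under cube substitution, so results for uniform bits bound their $\Gamma$.

- Halfspaces $\mathrm{sign}\sum_i a_i(x_i)$, with arbitrary real functions $a_i$, have $\Gamma=O(1)$ (Peres 2004).
- Intersections of $j\ge2$ halfspaces have $\Gamma=O(\log j)$ (Kane 2014).
- AND/OR circuits of size $s$ and depth $d$ over single-symbol tests have $\Gamma=O(\log s)^{d-1}$. This follows from the bound $O(\log s)^{d-1}$ on their average sensitivity (Boppana 1997).

### 4.2 Dimension of the feature space

**Theorem 1** *For every chain, every node $u$ and every $e$, the trace of $\exp(-10\mathcal L_u)$ on $\mathcal H_u^e$ is at most $2$. Hence the construction of Sect. 3.4 retains at most $2e^{10K}$ vectors in each $\mathcal H_u^e$.*

### 4.3 Approximation bound

A move at $u$ *touches* a descendant $v$ if its interval contains an end of $J_v$. Equivalently, it reads a state inside $J_v$.

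The move *threatens* $v$ if one of the following holds:

- $u$ is an end of $J_v$;
- the scan toward $v$ is long;
- $h_u\in G(i,h_i)$ for that scan, where $i$ is the end of $J_v$ nearer to $u$.

A move that touches $v$ also threatens it. Threats have the following additional property.

(T) Whether a move threatens $v$ depends only on its coins, the states at the ancestors of $v$, and the states to the right of $J_v$.

Let $C_v(\mathbf h)$ be the expected number of moves that threaten $v$, given $\mathbf h$.

**Lemma 2** *There is an absolute constant $C_0$ such that $\Lambda=C_0\ln(nk)$ satisfies $\Lambda\ge\lambda_*+1$ and $P(C_v>\Lambda)\le(nk)^{-4}$ for every $v$.*

For a nested system and a move $\sigma$ at $u$, let $\Pi^\sigma$ be the product of $\Pi_v$ over the descendants of $u$ that $\sigma$ does not touch. It depends on $Z_\sigma$ and commutes with $\nabla_\sigma$.

**Lemma 3** *Take any nested system and any $g$ with $|g|\le1$, and put $S=\sum_v\|\xi_vg\|^2$. Then*
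$$\sum_{\sigma=(u,\lambda)}\|\nabla_\sigma\Pi_{<u}g-\Pi^\sigma\nabla_\sigma g\|^2\le\Lambda S+1.\tag{5}$$
*In particular,*
$$\sum_u\langle\Pi_{<u}g,H_u\Pi_{<u}g\rangle\le2\langle g,\mathcal Lg\rangle+2\Lambda S+2.\tag{6}$$

The moves overlap and do not commute, so stability on the cube does not apply directly to their joint dynamics. The next theorem makes this transfer. Put $Y=\mathcal L/(4\Lambda)$.

**Theorem 2** *For every chain, every $\Gamma$-stable $f$ and every $0<\delta\le1$,*
$$\Phi(\delta):=\big\langle f,\ \delta Y(1+\delta Y)^{-1}f\big\rangle\le C\sqrt{\Gamma\delta}.$$

Combining these statements gives the main result.

**Theorem 3** *Given an HMM as in Sect. 3.1, $\Gamma\ge1$ and $0<\epsilon<1$, take $K=C\Gamma\Lambda/\epsilon^3$ with $C$ sufficiently large. The mapping (3) has dimension $(nk)^{O(\Gamma/\epsilon^3)}$, and can be constructed and evaluated with that many real-arithmetic operations. For every $\Gamma$-stable $f$ there is a vector $\mathbf w$ such that, under the model,*
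$$\mathrm E|f(\mathbf x)-\mathbf w\cdot\phi(\mathbf h)|\le\epsilon,\qquad \mathrm E\big(f(\mathbf x)-\mathbf w\cdot\phi(\mathbf h)\big)^2\le2\epsilon.$$

## 5 Learning and inference

It remains to fit the classifier. We apply the regression method of Kalai et al. (2008) to posterior samples. These can be drawn exactly by forward filtering and backward sampling. If an input is impossible under the model, an arbitrary path is used.

**Algorithm 1** Inference and learning

1. From the model, construct $\phi$ as in Theorem 3.
2. For each labeled example $(\mathbf x_j,y_j)$, $j\le m$, draw $\mathbf h_j\sim P(\mathbf h\mid\mathbf x_j)$.
3. Minimize $\sum_j|y_j-\mathbf w\cdot\phi(\mathbf h_j)|$ by linear programming.
4. Choose $\tau$ to minimize the number of training errors, and return the classifier (4).

**Theorem 4** *Let the examples be i.i.d. from any distribution whose input marginal is within total variation $\eta$ of the given model's. Let $\mathrm{OPT}$ be the least risk of a $\Gamma$-stable function. The expected risk of Algorithm 1 is at most*
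$$\mathrm{OPT}+\frac\epsilon2+C\sqrt{\frac Nm}+(m+2)\eta.$$
*In particular, when $\eta=0$, expected risk $\mathrm{OPT}+\epsilon$ is attained with $(nk)^{O(\Gamma/\epsilon^3)}$ examples and real-arithmetic operations.*

*Remarks* No assumption is made on the labels. For fixed $\Gamma$ and $\epsilon$, an inverse-polynomial $\eta$ suffices. Thus any polynomial-time method that fits a polynomial-size HMM in total variation can supply the model from unlabeled data.

## 6 Comparison with score spaces of fixed order

### 6.1 A halfspace that the Fisher score misses

Allow separate parameters at each position. Each sufficient statistic $T$ of an HMM then depends on at most two consecutive positions. Define the *score space of order $d$* as the span of the functions
$$\mathbf x\mapsto\mathrm E[T_1\cdots T_j\mid\mathbf x],\qquad j\le d.$$
It contains the Fisher score when $d\ge1$. More generally, it contains every derivative of $P(\mathbf x)$ of order at most $d$, divided by $P(\mathbf x)$.

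**Theorem 5** *For $n=2^L$ there are an HMM, with $L+1$ hidden states and three symbols, and a halfspace $f$ with the following property. Every $\psi$ in a score space of order at most $L/16$ satisfies*
$$\mathrm E(f-\psi)^2\ge1-e^{-L/32}.$$

The zero function has error $1$. On the same model, Theorem 3 achieves any fixed squared error with polynomially many features.

### 6.2 Discussions

Our exponent $1/\epsilon^3$ is larger than the $\tilde O(1/\epsilon^2)$ known for uniform bits, and we do not claim that it is optimal. We also do not give a polynomial-time learner for an unknown general HMM. Fitting the model first is not a general solution, because that task contains noisy parity learning (Mossel and Roch 2006).

## 7 Conclusions

Every finite HMM has a stochastic feature mapping that approximates all halfspaces at fixed accuracy and has size polynomial in the model. The mapping can be computed from the parameters alone, and a convex program on posterior samples then competes with the best halfspace under arbitrary labels. Whether feedback from the labels can replace knowledge of the model, while keeping polynomial time, remains open.

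## Appendix

### Proof of Lemma 1

Consider one scan with prior $\pi$. A stop at an interior pair $(i,t)$ has joint probability
$$(1-e^{-\lambda})\,\pi(s)\min\{\gamma(s),c\}$$
with the event $h_u=s$. If such a stop is possible, then $c>0$, and minimality of $c$ gives $\pi(\gamma\ge c)\ge e^{-\lambda}$. The posterior probability of $s$ is therefore at most $e^\lambda\pi(s)$.

Stopping at the end is a single outcome, because $e_u$ is fixed. It has probability at least $e^{-\lambda}$, so the same bound holds.

Given $(e_u,h_u)$, the two sides of the chain are independent. Applying the bound to both scans gives
$$P(s\mid e_u,Z_\sigma)\le e^{2\lambda}P(s\mid e_u).$$
Finally, $P(Z_\sigma=z\mid\mathbf h)$ depends only on $e_u$ and $h_a,\dots,h_b$. By the Markov property, the other outside states give no further information about $h_u$. ∎

### Proof of Theorem 1

We use induction from the leaves and work on $\mathcal H_u^e$. Put $\mathcal L'=\mathcal L_\ell+\mathcal L_r$, with $\mathcal L'=0$ at a leaf. The operator $R=\exp(-10\mathcal L')$ is block diagonal in (1), and each block has trace at most $4$.

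Let $1_s$ denote multiplication by the indicator of $h_u=s$. Lemma 1 and conditional Cauchy–Schwarz give
$$\|1_sP_{u,\lambda}1_s\|\le e^{2\lambda}P(s\mid e).$$
Summing over blocks yields $\mathrm{Tr}(RP_{u,\lambda})\le4e^{2\lambda}$. This remains true for $\lambda>\lambda_*$ if we define $P_{u,\lambda}=1$ there, since $\mathrm{Tr}R\le4k$. Hence
$$A=\sum_{\lambda\ge0}e^{-3\lambda}P_{u,\lambda}\quad\text{satisfies}\quad\mathrm{Tr}(RA)\le7.$$

For $t>0$, monotonicity of the inverse and $0\le P_{u,\lambda}\le1$ give
$$(A+t)^{-1}\le(e^{-3\lambda}P_{u,\lambda}+t)^{-1}\le e^{3\lambda}+\frac{1-P_{u,\lambda}}t.$$
Integrate this over $[e^{-6(\lambda+1)},e^{-6\lambda}]$ and sum over $\lambda$. We obtain
$$-\ln A\le\int_0^1(A+t)^{-1}dt\le2+6H_u.$$
The Golden–Thompson inequality states that $\mathrm{Tr}\,e^{X+X'}\le\mathrm{Tr}(e^Xe^{X'})$ for symmetric $X,X'$ (Bhatia 1997). Together with monotonicity of the trace exponential, it gives
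$$\mathrm{Tr}\exp(-6H_u-10\mathcal L')\le e^2\,\mathrm{Tr}(AR)\le7e^2.$$

Both $H_u$ and $\mathcal L'$ annihilate constants. The move $(u,0)$ redraws all of $J_u$, so $H_u\ge1$ on the orthogonal complement of the constants. Therefore
$$\mathrm{Tr}\exp(-10\mathcal L_u)\le1+7e^{-2}<2.$$
At most $2e^{10K}$ eigenvalues lie in $[0,K]$. By the min–max principle, compression cannot increase this number. ∎

### Proof of Lemma 2

Give all moves independent coins. At most two ancestors are ends of $J_v$, and they contribute at most $2(\lambda_*+1)$ threats.

For each remaining ancestor $u$, substitute a fixed pair $t$ for $e_v$ in the definition of a threat. Let $c_u(t)$ be the resulting number of threatening moves at $u$.

Expose the ancestors from the root downward. At $u$, reveal $h_u$ and the coins of its moves. If $v$ lies to the left of $u$, also reveal the interval of the right child. This determines $c_u(t)$ and reveals nothing inside the interval of the next ancestor.

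Just before the step at $u$, the states in $J_u$ therefore have their law given $e_u$. Since $\pi(G)\le e^{-\lambda}$, the move $(u,\lambda)$ is counted with conditional probability at most $2e^{-\lambda}$. Thus
$$P(c_u(t)\ge j+1\mid\text{past})\le\sum_{\lambda\ge j}2e^{-\lambda}\le4e^{-j},$$
and $\mathrm E[e^{c_u(t)/2}\mid\text{past}]\le C$.

Multiply over at most $L$ ancestors, sum over the $k^2$ values of $t$, and apply Jensen's inequality to the coins. This gives
$$\mathrm Ee^{C_v/2}\le k^2e^{\lambda_*+1}C^L\le(nk)^{O(1)}.$$
Markov's inequality completes the proof. ∎

### Proof of Lemma 3

Fix a move $\sigma$ at $u$ and its coins. Just before it reads position $i$, *release* every unreleased descendant $v$ of $u$ with $i\in J_v$, parents first. The nodes eventually released are exactly the touched nodes.

For a sequence $\alpha$ of nodes ending in $v(\alpha)$, let $1_\alpha$ indicate that the release sequence begins with $\alpha$. Let $\Pi_\alpha$ be the product of the projections of the descendants still unreleased after $\alpha$. Each release replaces a factor $\Pi_v$ by $\Pi_{<v}$. Hence
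$$\Pi^\sigma g-\Pi_{<u}g=\sum_\alpha1_\alpha\,\Pi_\alpha\xi_{v(\alpha)}g.$$

The summands are orthogonal. Two indicators have disjoint supports unless one sequence extends the other. Suppose that $\alpha'$ properly extends $\alpha$, and put $v'=v(\alpha')$. The indicator $1_{\alpha'}$ is determined before anything in $J_{v'}$ is read, so it commutes with $\Pi_{v'}$. That projection fixes $\Pi_\alpha\xi_{v(\alpha)}g$ and annihilates $\Pi_{\alpha'}\xi_{v'}g$.

Likewise, $1_\alpha$ commutes with $\Pi_\alpha$, so dropping $\Pi_\alpha$ can only increase the norm of a summand. Average over the coins and use that $\nabla_\sigma$ is a contraction commuting with $\Pi^\sigma$. The left side of (5) is then at most
$$\sum_v\mathrm E\big[C_v\,(\xi_vg)^2\big].$$

By (T), $C_v$ depends only on states outside $J_v$. Given those states, $(\xi_vg)^2$ has mean at most $1$. There are at most $nk$ moves, so Lemma 2 bounds the contribution of the events $C_v>\Lambda$ by $n\cdot nk\cdot(nk)^{-4}\le1$. This proves (5).

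Inequality (6) follows from (5) and $\|\Pi^\sigma\nabla_\sigma g\|\le\|\nabla_\sigma g\|$. ∎

### Proof of Theorem 2

Put $p=1/(4\Lambda)$ and $\kappa=\delta p$, so that $\kappa\mathcal L=\delta Y$.

**Step 1: a commuting family of moves.** Each node independently selects at most one of its moves, each with probability $p$. Run all scans on the same path with independent coins, without yet redrawing anything. From the root downward, *accept* a selected move unless its node is touched by an accepted move of an ancestor. Let $\mathcal Z$ list the accepted moves and their outputs.

The probability of a value of $\mathcal Z$, given $\mathbf h$, is a constant times the product of $P(Z_\sigma=z_\sigma\mid\mathbf h)$ over the accepted moves. No factor involves a state in another accepted interval. Given $\mathcal Z$ and the outside states, the accepted intervals are therefore independent, and each has the law used in its own move.

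It follows that their projections commute on $L_2(\mathbf h,\mathcal Z)$. Define
$$\mathcal N=\sum_{\sigma\text{ accepted}}\nabla_\sigma.$$
For functions $g$ of $\mathbf h$ we have $\langle g,\mathcal Ng\rangle\le\langle g,Yg\rangle$. The logarithm is operator concave and operator monotone, so the operator Jensen inequality gives
$$\langle g,\ln(1+\delta\mathcal N)g\rangle\le\langle g,\ln(1+\delta Y)g\rangle.\tag{7}$$

The operator $(1-t)^{\mathcal N}$ redraws each accepted interval with probability $t$. Draw two independent fillings of each interval, and let one bit choose between them. As a function of these bits, $f$ is a cube substitution. Hence
$$\langle f,(1-(1-t)^{\mathcal N})f\rangle\le2\sqrt{\Gamma t}.$$
For integers $j\ge0$ we have $tj/(1+tj)\le1-(1-t)^j$. Integration against $dt/t$ over $(0,\delta]$ yields
$$\langle f,\ln(1+\delta\mathcal N)f\rangle\le4\sqrt{\Gamma\delta}.\tag{8}$$

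**Step 2: a random nested system.** Choose independent thresholds $\theta_u$, uniform on $[0,1/\kappa]$. Within the range of $\Pi_{<u}$, let $\Pi_u$ retain the eigenvalues of $\Pi_{<u}H_u\Pi_{<u}$ that are at most $\theta_u$. Since $\|H_u\|\le1/\kappa$,
$$\mathrm E_{\theta_u}\xi_u=\kappa\,\Pi_{<u}H_u\Pi_{<u}.\tag{9}$$
We claim that
$$U_u:=\mathrm E_\theta\Pi_u\le(1+\kappa\mathcal L_u)^{-1}.\tag{10}$$

Put $U=U_\ell U_r$ and $M=1+\kappa(\mathcal L_\ell+\mathcal L_r)$. Induction gives $U\le M^{-1}$, and hence $UMU\le U$. By (9) and convexity of the squared norm, $U_u\le U-\kappa UH_uU$. Completing the square gives
$$(M+\kappa H_u)^{-1}\ge2U-U(M+\kappa H_u)U\ge U-\kappa UH_uU.$$
This proves (10).

Now fix $g$ with $|g|\le1$, and put $\bar S=\mathrm E_\theta\sum_v\|\xi_vg\|^2$. Equations (6) and (9), with $2\kappa\Lambda\le1/2$, imply
$$\bar S\le4\kappa\langle g,\mathcal Lg\rangle+4\kappa.\tag{11}$$

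Let $\Pi_{\leftarrow u}$ be the product of $\Pi_v$ over nodes whose intervals lie entirely to the left of $J_u$. Telescoping in post-order gives $1-\Pi_{\rm root}=\sum_u\xi_u\Pi_{\leftarrow u}$.

For a move $\sigma$ at $u$, let $O=O(\sigma,Z_\sigma)$ consist of those nodes and the untouched descendants of $u$. Put $\mathcal L_O=\sum_{v\in O}H_v$. The set $O$ is a union of disjoint complete subtrees, so (10) gives
$$\mathrm E_\theta[\Pi_{\leftarrow u}\Pi^\sigma]\le(1+\kappa\mathcal L_O)^{-1}.$$
The projection $\Pi_{\leftarrow u}$ commutes with $\nabla_\sigma$. Using (10), (9) and (5) in turn, we obtain
$$\begin{aligned}
\langle g,\delta Y(1+\delta Y)^{-1}g\rangle
&\le\kappa\sum_\sigma\mathrm E_\theta\|\Pi_{\leftarrow u}\nabla_\sigma\Pi_{<u}g\|^2\\
&\le2\kappa\sum_\sigma\langle\nabla_\sigma g,(1+\kappa\mathcal L_O)^{-1}\nabla_\sigma g\rangle+2\kappa(\Lambda\bar S+1).
\end{aligned}\tag{12}$$

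**Step 3: comparison with the commuting family.** Fix a move $\sigma$ at $u$. By (T), $C_u$ does not depend on the states in any $J_v$ with $v\in O$. Define
$$\chi=1[C_u\le\Lambda]\,(1+\kappa\mathcal L_O)^{-1}\nabla_\sigma g,\qquad
\beta_\sigma=\langle\nabla_\sigma g,\chi\rangle=\langle\chi,(1+\kappa\mathcal L_O)\chi\rangle.$$
The corresponding summand in (12) is at most $\beta_\sigma+4(nk)^{-4}$.

Let $E$ be the event that $\sigma$ is selected and no selected move threatens $u$. On $E$, the move $\sigma$ is accepted. Given $\mathbf h$, the event $E$ is independent of $Z_\sigma$. When $C_u\le\Lambda$, its conditional probability is at least $3p/4$. Put
$$\omega=1[C_u\le\Lambda]\,\frac{P(E\mid\mathbf h,\mathcal Z)}{P(E\mid\mathbf h)}\le\frac4{3p}.$$
Then $\omega$ vanishes unless $\sigma$ is accepted, and $\beta_\sigma=\mathrm E[\omega\chi\nabla_\sigma g]$.

Moreover, $\omega$ commutes with $\nabla_{\sigma'}$ for every accepted move $\sigma'$ at a node $v\in O$. Indeed, $E$ does not involve the states in $J_v$, by (T). Conditioning on $\mathcal Z$ affects $E$ only through the acceptance of $\sigma$ and the moves at the ancestors of $u$. No accepted move at such an ancestor reads $J_v$, because $\sigma'$ was accepted.

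Let $\mathcal N_O$ be the sum of these $\nabla_{\sigma'}$, and let $1_\sigma$ indicate that $\sigma$ is accepted. Given the path and the scans, one specified move is selected with probability $p$. Two specified moves at distinct nodes are selected with probability $p^2$. Hence
$$\langle\omega\chi,(1+\delta\mathcal N_O)\omega\chi\rangle
\le\frac{16}{9p^2}\Big(p\|\chi\|^2+\delta p^2\langle\chi,\mathcal L_O\chi\rangle\Big)\le\frac{2\beta_\sigma}p.$$
Cauchy–Schwarz now gives
$$\beta_\sigma\le\frac2p\,\big\langle g,\ 1_\sigma\nabla_\sigma(1+\delta\mathcal N_O)^{-1}g\big\rangle.$$

The accepted moves at nodes of $O$ are exactly those that precede $\sigma$ in post-order. On a joint eigenspace where $j$ of the accepted projections equal $1$, we therefore have
$$\sum_\sigma\delta\,1_\sigma\nabla_\sigma(1+\delta\mathcal N_O)^{-1}=\sum_{i=0}^{j-1}\frac\delta{1+\delta i}\le2\ln(1+\delta j).$$
Substitute this bound and (11) into (12). For every $g$ with $|g|\le1$,
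$$\langle g,\delta Y(1+\delta Y)^{-1}g\rangle\le8\langle g,\ln(1+\delta\mathcal N)g\rangle+2\delta^2\langle g,Yg\rangle+C\delta.\tag{13}$$

**Step 4: removing the energy term.** Let $B=\sup_{0<t\le1}\Phi(t)/\sqrt t$. This is finite because $Y$ is bounded.

Take $g=(1+\delta^2Y)^{-1}f$ and $d=f-g$. The resolvent is a Markov operator, so $|g|\le1$. The spectral theorem gives
$$\|d\|^2\le\Phi(\delta^2)\le B\delta,\qquad\delta^2\langle g,Yg\rangle\le\Phi(\delta^2)\le B\delta.$$
Since $\ln(1+\delta Y)\le\ln(1/\delta)+\ln(1+\delta^2Y)$, we also have
$$\langle d,\ln(1+\delta Y)d\rangle\le B\delta\ln\frac1\delta+\int_0^{\delta^2}\frac{\Phi(t)}t\,dt\le B\delta\Big(2+\ln\frac1\delta\Big).$$

Every nonnegative quadratic form $q$ satisfies $q(a+b)\le2q(a)+2q(b)$. Apply this to $f=g+d$ in the definition of $\Phi(\delta)$, and then to $g=f-d$ in the logarithmic term of (13). With (7) and (8), the result is
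$$\frac{\Phi(\delta)}{\sqrt\delta}\le C\sqrt\Gamma+CB\sqrt\delta\Big(1+\ln\frac1\delta\Big).$$
For $\delta$ below an absolute constant $\delta_0$, the last term is at most $B/2$. For larger $\delta$, the left side is at most $\delta_0^{-1/2}$. Taking the supremum gives $B=O(\sqrt\Gamma)$. ∎

### Proof of Theorem 3

The dimension bound follows from Theorem 1.

**Approximation.** Choose $\delta=\epsilon^2/(C\Gamma)$ so that Theorem 2 gives $\Phi(\delta)\le\epsilon/2$. Put $g=(1+\delta Y)^{-1}f$. Since $|g|\le1$ and $|f|=1$,
$$\mathrm E|f-g|=1-\langle f,g\rangle=\Phi(\delta).$$
The spectral theorem also gives
$$\|f-g\|^2\le\Phi(\delta),\qquad\langle g,\mathcal Lg\rangle\le\frac{4\Lambda\Phi(\delta)}\delta=O(\Gamma\Lambda/\epsilon).$$

For the system of Sect. 3.4, let $E_u=\langle\Pi_ug,\mathcal L_u\Pi_ug\rangle$. The eigenvalues discarded at $u$ exceed $K$, so
$$E_u+K\|\xi_ug\|^2\le\langle\Pi_{<u}g,\mathcal L_u\Pi_{<u}g\rangle\le E_\ell+E_r+\langle\Pi_{<u}g,H_u\Pi_{<u}g\rangle.$$
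Summing over the tree and using (6) yields
$$KS\le2\langle g,\mathcal Lg\rangle+2\Lambda S+2.$$
Our choice of $K$ makes $S\le\epsilon^2/4$. Since $1-\Pi_{\rm root}\le\sum_u\xi_u$, we have $\|g-\Pi_{\rm root}g\|\le\epsilon/2$. Both error bounds follow with $\mathbf w\cdot\phi=\Pi_{\rm root}g$.

**Computation.** Let $N_*=2e^{10K}$. Given the retained eigenvectors of the children, the functions
$$P(s\mid e)^{-1/2}\,1[h_u=s]\,\phi^\ell_j\,\phi^r_{j'}$$
form an orthonormal basis of the range of $\Pi_{<u}$ in $\mathcal H_u^e$. This basis has at most $kN_*^2$ elements, and $\mathcal L_\ell+\mathcal L_r$ is diagonal in it. Store each new eigenvector by its coefficients. All features can then be evaluated on a path in one pass up the tree.

It remains to compute the matrix of $P_\sigma$. An entry has the form $\mathrm E[\psi(\mathbf h)\psi'(\mathbf h')\mid e_u]$, where $\mathbf h'$ is the result of the move. Split this expectation over the at most $n^2k^4$ values of $(Z_\sigma,h_u,h'_u)$.

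For each value, the weight of $(\mathbf h,\mathbf h')$ is a product of factors involving at most two consecutive pairs $(h_i,h'_i)$. These factors are the transition probabilities, the stopping or continuation probabilities, and the equality constraints outside $I_\sigma$. At an end of $J_u$, the long and non-long cases are summed separately. Forward recursion computes the normalizing constants and the scan rules.

For a descendant $v$, tabulate the sum over both paths inside $J_v$ of the factors there, multiplied by $\phi^v_j(\mathbf h)\phi^v_{j'}(\mathbf h')$. The table is indexed by four end states and by $j,j'$, so it has at most $k^4N_*^2$ entries. The stored coefficients express it through the tables of the children with $\mathrm{poly}(k,N_*)$ operations.

The whole construction therefore takes $\mathrm{poly}(n,k,N_*)$ operations. ∎

### Proof of Theorem 4

First suppose that $\eta=0$. The pairs $(\mathbf h_j,y_j)$ are i.i.d., and the paths follow the model.

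For $\tau$ uniform on $[-1,1]$, any real $z$ and $y=\pm1$, we have
$$P(\mathrm{sign}(z-\tau)\ne y)\le|z-y|/2.$$
Let $\mathbf w^*$ be the vector that Theorem 3 gives for an optimal $f$. The expected training error is at most
$$\tfrac12\mathrm E|y-\mathbf w^*\cdot\phi(\mathbf h)|\le\mathrm{OPT}+\epsilon/2.$$
Affine thresholds in $\mathbb R^N$ have VC dimension $N+1$. The expected largest deviation between their empirical and true errors is therefore at most $C\sqrt{N/m}$ (Devroye and Lugosi 2001).

For general $\eta$, replace the input marginal by the model's and keep the conditional law of the labels. This changes $\mathrm{OPT}$ by at most $\eta$. It changes the expected risk, which involves $m+1$ examples, by at most $(m+1)\eta$. ∎

### Proof of Theorem 5

Place the positions at the leaves of a complete binary tree of depth $L$. Give each internal node $u$ an independent fair bit $b_u\in\{0,1\}$, and each leaf $i$ an independent fair sign $v_i$.

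A leaf is *present* if $b_u=1$ at every node where its path turns left. Put $x_i=v_i$ for present leaves and $x_i=0$ otherwise. The last leaf is always present. Thus the halfspace
$$f(\mathbf x)=\mathrm{sign}\sum_i2^{-i}x_i$$
equals the sign at the first present leaf.

Let $z_i$ record either that $i$ is present or the depth of its first left turn with $b_u=0$. Given $z_i$, the later $z_j$ are determined by bits at nodes whose left subtree lies entirely to the right of $i$. Those bits are independent of $z_1,\dots,z_i$. Hence $(z_i)$ is a Markov chain with $L+1$ states.

For an absent leaf, $z_i$ is determined by the largest all-zero subtree containing it. The hidden path is therefore a function of $\mathbf x$. Consequently, $\psi$ is a sum of functions each depending on at most $d=\lfloor L/8\rfloor$ pairs $(z_j,x_j)$.

Put $q_i(b)=\mathrm E[\psi v_i\mid b]$. Orthogonality of the signs gives
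$$\mathrm E(f-\psi)^2\ge\sum_i\mathrm E\big(1[i\text{ is first}]-q_i\big)^2.$$
Let $R_i$ be the set of nodes where the path to $i$ turns right. Then
$$1[i\text{ is first}]=1[i\text{ is present}]\prod_{u\in R_i}(1-b_u).$$

Only terms of $\psi$ that involve position $i$ contribute to $q_i$. The state $z_i$ uses no bit from $R_i$. Any other $z_j$ uses at most one, namely the bit at the lowest common ancestor of $i$ and $j$. Thus $q_i$ has degree less than $d$ in these bits.

Expand the displayed indicator in the characters of the bits in $R_i$. Each of its $2^{|R_i|}$ components has squared norm $2^{-L-|R_i|}$. The $i$th error is therefore at least $2^{-L}P(\mathrm{Bin}(|R_i|,1/2)\ge d)$.

For a uniform leaf, $|R_i|$ has law $\mathrm{Bin}(L,1/2)$. Summing over $i$ and applying Hoeffding's inequality gives
$$\mathrm E(f-\psi)^2\ge P(\mathrm{Bin}(L,1/4)\ge d)\ge1-e^{-L/32}.\qquad∎$$

## References

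Arad, I., Landau, Z., Vazirani, U., & Vidick, T. (2017). Rigorous RG algorithms and area laws for low energy eigenstates in 1D. *Communications in Mathematical Physics*, 356.

Bhatia, R. (1997). *Matrix analysis*. Springer.

Blais, E., O'Donnell, R., & Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*, 80.

Boppana, R. (1997). The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63.

Chandrasekaran, G., Gaitonde, J., Moitra, A., & Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.

Devroye, L., & Lugosi, G. (2001). *Combinatorial methods in density estimation*. Springer.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., & Viola, E. (2010). Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39.

Feldman, V., & Kothari, P. (2015). Agnostic learning of disjunctions on symmetric distributions. *Journal of Machine Learning Research*, 16.

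Feng, W., Yang, X., Yu, Y., & Zhang, Y. (2026). Learning AC⁰ under locally sampleable graphical models. arXiv:2607.08303.

Harsha, P., Jain, R., McAllester, D., & Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56.

Jaakkola, T., & Haussler, D. (1999). Exploiting generative models in discriminative classifiers. *Advances in Neural Information Processing Systems*, 11.

Kalai, A., Klivans, A., Mansour, Y., & Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, 37.

Kanade, V., & Mossel, E. (2015). MCMC learning. In *Conference on learning theory*.

Kane, D. (2014). The average sensitivity of an intersection of half spaces. In *Symposium on theory of computing*.

Li, X., Wang, B., Liu, Y., & Lee, T. S. (2015). Stochastic feature mapping for PAC-Bayes classification. *Machine Learning*. doi:10.1007/s10994-015-5525-9.

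Linial, N., Mansour, Y., & Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40.

Mossel, E., & Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Perina, A., Cristani, M., Castellani, U., Murino, V., & Jojic, N. (2012). Free energy score spaces: Using generative information in discriminative classifiers. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34.

Smith, N., & Gales, M. (2002). Speech recognition using SVMs. *Advances in Neural Information Processing Systems*, 14.

Wilson, K. (1975). The renormalization group: Critical phenomena and the Kondo problem. *Reviews of Modern Physics*, 47.

Wimmer, K. (2010). Agnostically learning under permutation invariant distributions. In *Symposium on foundations of computer science*.
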